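# Worst-case storage capacity in binary perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the storage capacity of a binary perceptron with Gaussian patterns can fall below its annealed value. Aubin, Perkins and Zdeborová showed, under a numerical hypothesis, that the two agree for the rectangle and for the narrow $u$-function. We prove that for every Borel constraint the capacity is at least the annealed value divided by $\pi\log 2\simeq2.178$. This factor is optimal even among symmetric constraints, since the $u$-function approaches it as its width grows. The bound follows from an isoperimetric theorem that needs no product structure, convexity or regularity. Let a Borel set, in any dimension, have Gaussian measure $\exp(-N/\pi+x\sigma\sqrt N)$, where $\sigma^2=\frac2\pi(1-\frac2\pi)$. Then it contains a normalized signed sum of $N$ independent standard Gaussian vectors with probability at least $\Phi(x)-o(1)$, uniformly in the set and the dimension. A single $u$-function constraint attains this bound up to $o(1)$.

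## I. Introduction

Let $\mathbf X$ be an $M\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, whose rows are the patterns. Given a Borel set $A\subset\mathbb R$, the binary perceptron asks for weights $\mathbf w\in\{\pm1\}^N$ such that

$$z_\mu(\mathbf w)=\sum_{i=1}^N X_{\mu i}w_i\in A,\qquad \mu=1,\dots,M .$$

Its storage capacity $\alpha_c(A)$ is the density $\alpha=M/N$ beyond which solutions disappear. If $A$ has standard Gaussian measure $p\in(0,1)$, the expected number of solutions is $2^Np^M$. Markov's inequality then bounds the capacity by the annealed value

$$\alpha_a(A)=\frac{\log 2}{\log(1/p)} .$$

Aubin, Perkins and Zdeborová [1] found that symmetry can make this bound exact. Under a numerical hypothesis, they proved $\alpha_c=\alpha_a$ for the rectangle $|z|\le K$, and for the $u$-function $|z|\ge K$ when $K<K^*\simeq0.817$. For wider $u$-functions their replica calculation predicts a smaller capacity. The rectangle is now known to have a sharp threshold, with no hypothesis [2, 3]. Free energy fluctuations of symmetric models in the second moment regime are identified in [4].

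Less is explicit outside that regime. For the step function $z\ge K$, the capacity is about $0.833$ at $K=0$ [5, 6, 7] and is asymptotic to $2/(\pi K^2)$ as $K\to\infty$ (see [8]). For general activations, the replica symmetric formula holds at sufficiently small density [9]. A recent preprint gives a variational formula for the free energy at positive temperature, for any fixed bounded potential [10]. In discrepancy theory, sharp results on signed sums of Gaussian vectors are known for particular targets such as cubes [11]. General conditions of the form "Gaussian measure at least $e^{-cN}$" give partial colorings for symmetric convex targets [12].

Here we determine how much of the annealed formula survives for an arbitrary constraint.

- For every Borel set $A$ with $0<p<1$,
$$\frac{\alpha_a(A)}{\pi\log 2}\le\alpha_c(A)\le\alpha_a(A). \tag{1}$$
- For the $u$-function,
$$\lim_{K\to\infty}\frac{\alpha_c^u(K)}{\alpha_a^u(K)}=\frac1{\pi\log 2}\simeq0.459 . \tag{2}$$

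The two models of [1] therefore occupy the two ends of the possible range. Table I places these statements next to the known cases.

| Constraint | Range | $\alpha_c/\alpha_a$ | Source |
|---|---|---|---|
| Rectangle | $K>0$ | $1$ | [1, 3] |
| $u$-function | $K<K^*$ | $1$, under a numerical hypothesis | [1] |
| Step function | $K=0$ | $\simeq0.833$ | [5, 6, 7] |
| $u$-function | $K\to\infty$ | $\to1/(\pi\log2)$ | eq. (2) |
| Any Borel set | $0<p<1$ | $\ge1/(\pi\log2)$ | eq. (1) |

*Table I. Ratio of the storage capacity to the annealed capacity.*

Our main result is stronger than eq. (1) in two ways. It applies to any condition $\mathbf X\mathbf w\in S$ with $S\subset\mathbb R^M$ Borel, so the constraints may be coupled, and $S$ and $M$ may depend on $N$ in any way. It also identifies the smallest possible probability of a solution throughout the critical window $\log\gamma(S)=-N/\pi+O(\sqrt N)$, where $\gamma$ is the standard Gaussian measure. The matching examples are elementary. The lower bound is the contribution of this paper, and to our knowledge it is new already at leading order.

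The proof removes one weight at a time, replacing the target by the union of two translates. This kind of induction goes back to Banaszczyk [13]. We show that near the threshold each step raises the logarithm of the Gaussian measure by at least $1/\pi$ on average, up to a small error. Section II derives the theorems from this estimate, and Section III proves it. The main tools are Borell's noise stability theorem [14] and a conditioning argument modeled on the pinning lemma [15, 16] and on Eldan's decomposition of measures into approximate tilts [17].

## II. Proof of the worst-case capacity formula

We write $\Phi$ for the standard normal distribution function and set

$$\mathcal Z_S=\#\{\mathbf w\in\{\pm1\}^N:\mathbf X\mathbf w\in S\},\qquad \lambda_*=\sqrt{2/\pi},\qquad \sigma^2=\lambda_*^2(1-\lambda_*^2).$$

The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts show any other dependence. No constant depends on $M$ or $S$.

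**Definition 1.** As in [1], $\alpha_c(A)$ is the infimum of the $\alpha$ for which $\mathbb P[\mathcal Z_{A^M}\ge1]\to0$ as $N\to\infty$ with $M=\lfloor\alpha N\rfloor$. We write $\alpha_c^u(K)$ when $A=\{|z|\ge K\}$.

**Theorem 2.** *There is a sequence $\varepsilon_N\to0$ with the following properties.*

1. *For all $N,M\ge1$ and every Borel set $S\subset\mathbb R^M$ with $\gamma(S)>0$,*
$$\mathbb P[\mathcal Z_S\ge1]\ \ge\ \Phi\!\left(\frac{N/\pi+\log\gamma(S)}{\sigma\sqrt N}\right)-\varepsilon_N .$$
2. *If $M=1$ and $S=\{|z|\ge K\}$ with any $K>0$, the reverse inequality holds with $+\varepsilon_N$ in place of $-\varepsilon_N$.*

Thus, up to a vanishing error in probability, a single $u$-function is the hardest condition to satisfy among all conditions of the same Gaussian measure.

**Theorem 3.**

1. *Let $A\subset\mathbb R$ be Borel with Gaussian measure $p\in(0,1)$. If $0<\alpha<1/(\pi\log(1/p))$ and $M=\lfloor\alpha N\rfloor$, then with probability tending to one*
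$$\frac1N\log\mathcal Z_{A^M}\ge\frac1\pi+\alpha\log p-N^{-1/3}.$$
*In particular eq. (1) holds.*
2. *As $K\to\infty$ we have $\alpha_c^u(K)\sim2/(\pi K^2)$, and eq. (2) holds.*

For comparison, the second moment argument of [1] for the $u$-function requires $\alpha<\pi p^2e^{K^2}/(2K^2)$, which is of order $K^{-4}$ for large $K$. At $K=1.5$ that limit is about $0.118$, while Theorem 3 gives solutions up to $0.158$.

### A. Upper bound from the $u$-function

*Proof of Theorem 2, part 2.* With one pattern, $\max_{\mathbf w}|z_1(\mathbf w)|=\sum_i|X_{1i}|$. Write $K=\lambda_*\sqrt N-x\sqrt{1-\lambda_*^2}$. For fixed $x$, the central limit theorem gives $\mathbb P[\mathcal Z_S\ge1]\to\Phi(x)$. Also

$$\log\gamma(S)=-K^2/2+O(\log N)=-N/\pi+x\sigma\sqrt N+O(\log N).$$

So both quantities being compared tend to $\Phi(x)$. Both are monotone in $x$ with values in $[0,1]$, hence the convergence is uniform. ∎

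**Proposition 4.** *For $K>\sqrt{2\log2}$,*
$$\alpha_c^u(K)\le\frac{2}{\pi\,(K-\sqrt{2\log2})^2}.$$

*Proof.* Let $\mathbf w$ be a solution and let $\mathbf s\in\{\pm1\}^M$ list the signs of the $z_\mu(\mathbf w)$. Then $KM\le\mathbf s^{\mathsf T}\mathbf X\mathbf w\le\|\mathbf X^{\mathsf T}\mathbf s\|_1$. For fixed $\mathbf s$, this norm has mean $\lambda_*\sqrt{MN}$ and is a $\sqrt M$-Lipschitz function of $N$ independent standard Gaussians. By Gaussian concentration and a union bound over $\mathbf s$, a solution exists with probability at most

$$\exp\Big(M\log2-\tfrac M2\big(K-\lambda_*\sqrt{N/M}\big)_+^2\Big).$$

This tends to zero when $\alpha$ exceeds the stated bound. ∎

### B. Lower bound for arbitrary constraints

Let $g,g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^M$, and let $\gamma_t=\mathcal N(0,tI)$. Define

$$P_t(S)=\mathbb P\Big[\exists\,\mathbf w\in\{\pm1\}^t:\ \sum_{i\le t}w_ig_i\in S\Big],\qquad S_g=(S-g)\cup(S+g).$$

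Then $\mathbb P[\mathcal Z_S\ge1]=P_N(\sqrt N S)$ and $\gamma(S)=\gamma_N(\sqrt NS)$. Conditioning on the last vector gives

$$P_t(S)=\mathbb E\,P_{t-1}(S_g). \tag{3}$$

The next proposition, proved in Section III, describes how the measure changes in one step.

**Proposition 5.** *Let $t\ge C$ be an integer, and let $S$ be Borel with $\gamma_t(S)=e^{-\lambda^2t/2}$, where $0\le\lambda\le2$. Put*
$$\xi=\log\frac{\gamma_{t-1}(S_g)}{\gamma_t(S)},\qquad \zeta=\xi-\frac1\pi .$$

1. *We have $\mathbb Ee^{|\xi|}\le C$.*
2. *If $\frac14\le\lambda\le\lambda_*$, then $\mathbb E\xi\ge\frac12\lambda^2+c(\lambda_*-\lambda)-Ct^{-3/10}$.*
3. *We have $\mathbb E\zeta\ge\frac12t^{-1/3}\,|\mathbb E\zeta^2-\sigma^2|-C(\lambda-\lambda_*)^2-Ct^{-8/15}$.*

Part 3 says that near $\lambda_*$ the fluctuations of the gain can differ from those for a half-space only if its mean is larger.

We also use Neeman's extension [18] of Borell's theorem [14], which is the case $k=2$.

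**Lemma 6** ([14, 18]). *Let $Y_1,\dots,Y_k$ be centered, jointly Gaussian vectors in $\mathbb R^M$ with $\mathbb EY_iY_j^{\mathsf T}=\rho_{ij}I$, where $\rho_{ii}=1$ and all $\rho_{ij}\ge0$. Let $Z_i$ be the first coordinate of $Y_i$. If $B$ is Borel and $\gamma(B)\le\Phi(a)$, then*
$$\mathbb P[Y_i\in B\text{ for all }i]\le\mathbb P[Z_i\le a\text{ for all }i].$$

The lemma does not apply to all signed sums at once, because overlaps in $\{\pm1\}^N$ can be negative.

#### 1. Leading order

**Proposition 7.** *Fix $y>0$. Then $P_t(S)\to1$ as $t\to\infty$, uniformly over $M$ and over Borel sets with $\gamma_t(S)\ge e^{-(1/\pi-y)t}$.*

*Proof.* Suppose first that $\gamma_t(S)\ge e^{-t/32}$, so that $\gamma_t(S)\ge\Phi(-\sqrt t/4)$. Keep only the $\mathbf w$ whose first $\lceil t/2\rceil$ entries equal $1$. These have nonnegative overlaps. Lemma 6, applied to the complement of $S/\sqrt t$, gives

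$$P_t(S)\ge\mathbb P\Big[\sum_{i\le\lceil t/2\rceil}Z_i+\sum_{\lceil t/2\rceil<i\le t}|Z_i|>t/4\Big]$$

with independent standard Gaussians $Z_i$. This tends to one because $\lambda_*/2>1/4$.

Otherwise set $S^{(t)}=S$ and $S^{(n-1)}=(S^{(n)})_{g_n}$, and let $\ell_n=-\frac1n\log\gamma_n(S^{(n)})$. If $\xi_n$ is the gain at step $n$, then

$$\ell_{n-1}-\ell_n=\frac{\ell_n-\xi_n}{n-1}.$$

Let $I=[\frac1{32},\frac1\pi-\frac y2]$. By part 2 of Proposition 5, there is $c_y>0$ such that $\ell_n-\xi_n$ has conditional mean at most $-c_y$ whenever $\ell_n\in I$ and $n$ is large.

Put $\delta=e^{-1/c_y}$. Decrease $n$ from $t$, and stop at the first index $\tau$ with $\ell_\tau\notin I$ or $\tau\le\delta t$. By part 1, the martingale part of $\ell_\tau-\ell_t$ has second moment at most $C/(\delta t)$. With probability tending to one, therefore,

$$0\le\ell_\tau\le\frac1\pi-\frac{3y}4-c_y\log\frac t\tau .$$

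This excludes both $\tau\le\delta t$ and an exit through the top of $I$. Hence $\tau>\delta t$ and $\ell_\tau<1/32$. By eq. (3), $P_t(S)=\mathbb EP_\tau(S^{(\tau)})$, and the first case finishes the proof. ∎

#### 2. The critical window

*Proof of Theorem 2, part 1.* Fix $\delta\in(0,\frac12)$ and $T\ge1/\delta$. Let $N$ be large and put $t_0=\lceil T\sqrt N\rceil$. Define

$$Y_t(S)=\frac t\pi+\log\gamma_t(S),\qquad v_t^2=\sigma^2t+\delta^4N,\qquad \Psi_t(y)=\Phi\Big(\frac{y-2\delta\sqrt N}{v_t}\Big).$$

For $t\le N$ we have $\delta^2\sqrt N\le v_t\le\sqrt N$. We prove by induction on $t\in[t_0,N]$ that every $S$ of positive measure satisfies

$$P_t(S)\ge\Psi_t(Y_t(S))-\eta_t, \tag{4}$$

where, with $C_\delta$ independent of $T$,

$$\eta_{t_0}=\delta,\qquad \eta_t-\eta_{t-1}=C_\delta\big(\sqrt N\,t^{-2}+N^{-1/2}t^{-8/15}+N^{-3/2}\big).$$

Consider $t=t_0$. If $Y_t(S)\ge\delta\sqrt N$, Proposition 7 with $y=\delta/(2T)$ gives $P_t(S)\ge1-\delta$. If not, then $\Psi_t(Y_t(S))\le\Phi(-1/\delta)+o(1)\le\delta$. So eq. (4) holds in both cases.

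Now let $t>t_0$ and $Y=Y_t(S)$. If $Y\le-t$, then $\Psi_t(Y)\le\Phi(-T)\le\delta$ and there is nothing to prove. Otherwise Proposition 5 applies. Since $\lambda^2-\lambda_*^2=-2Y/t$, we have $(\lambda-\lambda_*)^2\le CY^2/t^2$.

Note that $Y_{t-1}(S_g)=Y+\zeta$, and that $\Psi_t(Y)=\mathbb E\Psi_{t-1}(Y+\sigma Z)$ for a standard Gaussian $Z$. Write $\Psi',\Psi''$ for the derivatives of $\Psi_{t-1}$ at $Y$. Taylor's formula and Proposition 5 give

$$\begin{aligned}
\mathbb E\Psi_{t-1}(Y+\zeta)-\Psi_t(Y)&\ge\Psi'\,\mathbb E\zeta-\tfrac12|\Psi''|\,|\mathbb E\zeta^2-\sigma^2|-C_\delta N^{-3/2}\\
&\ge-C\Psi'\big(Y^2t^{-2}+t^{-8/15}\big)-C\big(|\Psi''|-t^{-1/3}\Psi'\big)_+-C_\delta N^{-3/2}.
\end{aligned}$$

With $q=(Y-2\delta\sqrt N)/v_{t-1}$, we have $\Psi'=\Phi'(q)/v_{t-1}$ and $|\Psi''|=|q|\Phi'(q)/v_{t-1}^2$. Thus $\Psi'\le C_\delta/\sqrt N$ and $\Psi'Y^2\le C_\delta\sqrt N$. The positive part above vanishes unless $|q|\ge\delta^2N^{1/6}$, and in that case it is at most $C_\delta N^{-3/2}$. Together with eq. (3), this proves eq. (4).

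Summing the errors gives $\eta_N\le\delta+C_\delta(1/T+N^{-1/30})$. Let $N\to\infty$, then $T\to\infty$, then $\delta\to0$. The function $\Phi\big((x-2\delta)/\sqrt{\sigma^2+\delta^4}\big)$ converges to $\Phi(x/\sigma)$ uniformly in $x$, so the theorem follows. ∎

#### 3. Capacity and entropy

*Proof of Theorem 3.* Let $n=\exp(N/\pi+\alpha N\log p-N^{2/3})$, which tends to infinity. Add one more pattern, constrained to a half-line $H$ of Gaussian measure $1/(Nn)$. Then

$$\log\gamma(A^M\times H)\ge-N/\pi+N^{2/3}-\log N .$$

By Theorem 2, the enlarged problem has a solution with probability tending to one. On the event $\mathcal Z_{A^M}<n$, a union bound over the solutions shows that this has conditional probability at most $1/N$. Hence $\mathbb P[\mathcal Z_{A^M}<n]\to0$, which proves part 1.

For the $u$-function, $\log(1/p)\sim K^2/2$. Part 2 now follows from part 1 and Proposition 4. ∎

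## III. The gain from a single weight

It remains to prove Proposition 5. We may assume $0<\gamma(S)<1$, since $\xi=0$ for a set of full measure. Besides Gaussian concentration, we use two standard facts [19]:

- The logarithmic Sobolev inequality: $\mathbb E[h\log h]\le\frac12\mathbb E[h|\nabla\log h|^2]$ for a smooth positive probability density $h$ with respect to $\gamma$.
- Hypercontractivity: $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$, where $T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,g)$ and the norms are taken with respect to $\gamma$.

### A. The conditioned walk

Let $u(s,x)=\gamma_s(S-x)$. For an integer $s\ge2$ and $x\in\mathbb R^M$, define

$$h(g)=\frac{u(s-1,x+g)}{u(s,x)},\qquad R(g)=\frac{\gamma_{s-1}(S_g-x)}{u(s,x)} .$$

Since $S_g$ is a union of two translates of $S$,

$$\max\{h(g),h(-g)\}\le R(g)\le h(g)+h(-g). \tag{5}$$

Consider a Gaussian walk of $s$ steps, started at $x$ and conditioned to end in $S$. Its first step has density $h$ with respect to $\gamma$. By integration by parts, the mean of that step is $D=\nabla_x\log u(s,x)$. We attach four numbers to the pair $(s,x)$:

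$$\lambda=\sqrt{\tfrac2s\log\tfrac1{u(s,x)}},\qquad b=|D|,\qquad \Delta=\lambda-b,\qquad \kappa=\mathbb E[h\log h]-\tfrac12b^2 .$$

Here $\kappa\ge0$ is the relative entropy of the first step with respect to $\mathcal N(D,I)$, whose density is $h_0(g)=e^{D\cdot g-b^2/2}$.

**Lemma 8.** *We always have $\Delta\ge0$. If $\lambda\le2$ and $s\ge C$, then $\mathbb Ee^{8|\log h|}\le C$.*

The proof is in Appendix A. At $(s,x)=(t,0)$ we have $\xi=\log R$. Lemma 8 and eq. (5) therefore give part 1 of Proposition 5.

### B. The gain when the first step is nearly Gaussian

For a distant half-space, $\Delta$ is nearly zero and the whole gain comes from choosing the better translate. When $\Delta$ is larger that choice is worth less, but Borell's theorem forces the other translate to cover new ground. The next lemma shows that this compensates for the loss near $\lambda_*$.

For $|\theta|\le\frac12$, define the increasing concave functions

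$$f_\theta(y)=\frac{(e^{-1/\pi}y)^\theta-1}{\theta},\qquad f_0(y)=\log y-\frac1\pi .$$

**Lemma 9.** *If $s\ge C$, $\frac18\le\lambda\le\frac45$ and $|\theta|\le\frac12$, then*
$$\mathbb Ef_\theta(R)\ge\frac{\theta\sigma^2}2-\Delta(\lambda_*-\lambda)-\frac{(\lambda_*-\lambda)^2}2+c\Delta^{4/3}-C\Big(\theta^2+|\theta||\lambda-\lambda_*|+\sqrt\kappa+\frac{\log s}s\Big).$$

*Proof.* Write $\eta=\sqrt\kappa+s^{-1}\log s$.

*Replacing $h$ by $h_0$.* Let $z=g\cdot D/b$, or any coordinate of $g$ if $b=0$. The larger and the smaller of $h_0(g),h_0(-g)$ are

$$U_\pm=e^{\pm b|z|-b^2/2}.$$

Put $\omega=|h(g)-h_0(g)|+|h(-g)-h_0(-g)|$. Relative entropy bounds the squared Hellinger distance, so $\mathbb E(\sqrt h-\sqrt{h_0})^2\le\kappa$. Factor $h-h_0=(\sqrt h-\sqrt{h_0})(\sqrt h+\sqrt{h_0})$. Cauchy–Schwarz and Lemma 8 then give

$$\mathbb E\big[(1+h(g)^{-2})\,\omega\big]\le C\sqrt\kappa .$$

Let $W$ be the point of $[0,U_-]$ nearest to $R-U_+$. By eq. (5), $|R-U_+-W|\le\omega$. We also have $f_\theta'(y)\le C(1+y^{-2})$, $R\ge h(g)$ and $U_+\ge e^{-1/2}$. Since $\mathbb EU_+=2\Phi(b)$, it follows that

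$$\mathbb Ef_\theta(R)\ge\mathbb Ef_\theta(U_++W)-C\eta,\qquad \mathbb EW\ge\mathbb ER-2\Phi(b)-C\eta . \tag{6}$$

*The mean of $W$.* Let $g'$ be an independent copy of $g$. The standard Gaussian vectors $Y_\pm=(\sqrt{s-1}\,g'\pm g)/\sqrt s$ have correlation $1-2/s\ge0$. By inclusion–exclusion,

$$\mathbb ER=2-\frac{\mathbb P[x+\sqrt s\,Y_+\in S,\ x+\sqrt s\,Y_-\in S]}{u(s,x)} .$$

Write $u(s,x)=\Phi(-a)$, so that $a>0$. Let $Z_\pm$ be the first coordinates of $Y_\pm$. By Lemma 6, the numerator is at most

$$\mathbb P[Z_+\ge a,\ Z_-\ge a]=2\,\mathbb P[a\le Z_+\le Z_-].$$

Given $Z_+=y\ge a$, the event $Z_+\le Z_-$ has probability $\Phi(-y/\sqrt{s-1})\le\Phi(-a/\sqrt s)$. Hence $\mathbb ER\ge2\Phi(a/\sqrt s)$. The Gaussian tail estimate gives $a^2\ge\lambda^2s-C\log s$. With eq. (6), we obtain

$$\mathbb EW\ge2\Phi(\lambda)-2\Phi(b)-C\eta . \tag{7}$$

*The logarithmic gain.* Let $j=\log(1+W/U_+)$ and $J=\mathbb Ej$. As $0\le W/U_+\le1$, concavity gives $J\ge\log2\cdot\mathbb E[W/U_+]$. By Hölder's inequality and $W\le U_-$,

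$$(\mathbb EW)^4\le\mathbb E[W/U_+]^3\;\mathbb E[U_-U_+^3]=\mathbb E[W/U_+]^3\cdot2\Phi(2b).$$

Appendix B shows that for $0\le b\le\lambda\le\frac45$,

$$\Gamma:=\log2\cdot\frac{(2\Phi(\lambda)-2\Phi(b))^{4/3}}{(2\Phi(2b))^{1/3}}\ge\frac{\Delta^2}2+c\Delta^{4/3}. \tag{8}$$

The map $y\mapsto y_+^{4/3}$ is Lipschitz on $(-\infty,1]$, so eq. (7) yields

$$J\ge\tfrac12\Delta^2+c\Delta^{4/3}-C\eta . \tag{9}$$

*Expansion in $\theta$.* We have $\log(U_++W)-1/\pi=\zeta_b+j$, where $\zeta_b=b|z|-b^2/2-1/\pi$. Direct calculation gives

$$\mathbb E\zeta_b=-\tfrac12(\lambda_*-b)^2,\qquad |\mathbb E\zeta_b^2-\sigma^2|\le C|\lambda_*-b|,\qquad \mathbb Ej^2\le J\le1 .$$

By Taylor's formula,

$$\mathbb Ef_\theta(U_++W)\ge J-\tfrac12(\lambda_*-b)^2+\tfrac12\theta\sigma^2-C|\theta|\big(|\lambda_*-b|+\sqrt J\big)-C\theta^2 .$$

Substitute $\lambda_*-b=\Delta+(\lambda_*-\lambda)$. For any $\epsilon>0$, we have $C|\theta|(\Delta+\sqrt J)\le\epsilon(\Delta^2+J)+C_\epsilon\theta^2$. Apply eq. (9) to the remaining term $(1-\epsilon)J$. Since $\Delta^2\le\Delta^{4/3}$, a small enough $\epsilon$ costs at most half of $c\Delta^{4/3}$. Eq. (6) completes the proof. ∎

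### C. Reduction to the nearly Gaussian case

Lemma 9 is useful only when $\kappa$ is small, and this can fail at $(t,0)$. For a single wide $u$-function, the first step is close to a mixture of two Gaussians with opposite means. We therefore condition on a short initial part of the walk.

*Proof of Proposition 5, parts 2 and 3.* We have $\lambda_*=0.7978\ldots$. If $\lambda\notin[\frac14,0.799]$, then part 2 does not apply, and part 3 follows from part 1 by enlarging $C$. Assume from now on that $\lambda\in[\frac14,0.799]$.

Let $B_r=g_1+\dots+g_r$, and let $\mathbb Q$ be the law of this walk conditioned on $B_t\in S$. Write $R_r,\lambda_r,b_r,\Delta_r,\kappa_r$ for the quantities attached to $(t-r,B_r)$, and put $L_r=-\log u(t-r,B_r)$. In particular $\lambda_0=\lambda$ and $R_0=e^\xi$.

The law of $B_r$ under $\mathbb Q$ has density $e^{L_0-L_r}$ with respect to $\gamma_r$. For each fixed $g$ and each $r\le t-2$, this gives

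$$R_0(g)=\mathbb E_{\mathbb Q}R_r(g). \tag{10}$$

*Choice of $r$.* Let $r_0=\lfloor t^{7/10}\rfloor$ and define

$$k_r=\mathbb E_{\mathbb Q}\kappa_r,\qquad \beta_r=\mathbb E_{\mathbb Q}b_r^2,\qquad m_r=\mathbb E_{\mathbb Q}\lambda_r^2,\qquad d_r=m_r-\beta_r\ge0 .$$

Given $B_r$, the next step under $\mathbb Q$ has the density $h$ attached to $(t-r,B_r)$. Thus

$$(t-r)m_r-(t-r-1)m_{r+1}=2\,\mathbb E_{\mathbb Q}[L_r-L_{r+1}]=\beta_r+2k_r .$$

It follows that $m_{r+1}\le m_r+d_r/(t-r-1)$. At the next step $|\nabla\log h|$ equals $b_{r+1}$, so the logarithmic Sobolev inequality gives $\beta_r+2k_r\le\beta_{r+1}$. For $r\le r_0$, therefore,

$$0\le d_{r+1}\le(1+2/t)\,d_r-2k_r . \tag{11}$$

We claim that some $r\le r_0$ satisfies

$$k_r\le t^{-2/3}d_r+t^{-2}. \tag{12}$$

If no $r<r_0$ does, eq. (11) gives $d_{r+1}\le(1-t^{-2/3})d_r$ for all $r<r_0$. As $d_0\le1$, we get $d_{r_0}\le t^{-2}$ for large $t$. Eq. (11) also gives $k_{r_0}\le d_{r_0}$, so $r_0$ satisfies eq. (12). Fix such an $r$.

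*The measure changes little.* We have $\mathbb E_{\mathbb Q}e^{L_r-L_0}=1$. Hypercontractivity with $\rho^2=r/t$ gives

$$\mathbb E_{\mathbb Q}e^{L_0-L_r}=\frac{\mathbb E\,u(t-r,B_r)^2}{\gamma_t(S)^2}\le e^{2L_0r/t}\le e^{r_0}.$$

By Markov's inequality, the event $\mathcal G=\{|L_r-L_0|\le2r_0\}$ has $\mathbb Q(\mathcal G^c)\le2e^{-r_0}$. On $\mathcal G$,

$$|\lambda_r-\lambda|\le Ct^{-3/10}, \tag{13}$$

so $\lambda_r\in[\frac18,\frac45]$ for large $t$.

Write $\mathbb E'$ for expectation under $\mathbb Q$ given $\mathcal G$. The identity $\mathbb E_{\mathbb Q}e^{L_r-L_0}=1$ implies $\mathbb E_{\mathbb Q}\lambda_r^4\le C$. Using $\lambda_r^2-b_r^2\le2\Delta_r$ on $\mathcal G$ and Cauchy–Schwarz on $\mathcal G^c$, we get $d_r\le2\,\mathbb E'\Delta_r+t^{-2}$. By eq. (12) and the inequalities of Jensen and Young, for every $\epsilon>0$,

$$\mathbb E'\sqrt{\kappa_r}\le Ct^{-1/3}(\mathbb E'\Delta_r)^{1/2}+\frac Ct\le\epsilon\,\mathbb E'\Delta_r^{4/3}+C_\epsilon t^{-8/15}. \tag{14}$$

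*Averaging.* Eq. (10) gives $R_0/\mathbb Q(\mathcal G)\ge\mathbb E'R_r$. By part 1, dividing $R_0$ by $\mathbb Q(\mathcal G)$ changes $\mathbb Ef_\theta(R_0)$ by at most $Ce^{-r_0}$. Since $f_\theta$ is increasing and concave,

$$\mathbb Ef_\theta(R_0)\ge\mathbb E'\,\mathbb Ef_\theta(R_r)-Ce^{-r_0},$$

where $\mathbb E$ averages over $g$. Insert Lemma 9, and use eq. (14) with $\epsilon$ small. The result is

$$\mathbb Ef_\theta(R_0)\ge\frac{\theta\sigma^2}2+\mathbb E'\Big[c\Delta_r^{4/3}-\Delta_r(\lambda_*-\lambda_r)-\frac{(\lambda_*-\lambda_r)^2}2-C|\theta||\lambda_r-\lambda_*|\Big]-C\theta^2-Ct^{-8/15}. \tag{15}$$

For part 2, take $\theta=0$. Since $1/\pi=\lambda_*^2/2$, eqs. (13) and (15) give

$$\mathbb E\xi\ge\tfrac12\lambda^2+\mathbb E'\big[b_r(\lambda_*-\lambda)+c\Delta_r^{4/3}\big]-Ct^{-3/10}.$$

On $\mathcal G$ we have $b_r+\Delta_r\ge\frac18$, so one of $b_r,\Delta_r$ is at least $\frac1{16}$. The bracket is then at least $c(\lambda_*-\lambda)$, as required.

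For part 3, take $\theta=\pm t^{-1/3}$. By Young's inequality and $\Delta_r^2\le\Delta_r^{4/3}$, the bracket in eq. (15) is at least $-C(\lambda_r-\lambda_*)^2-C\theta^2$. By part 1, $\mathbb Ef_\theta(R_0)\le\mathbb E\zeta+\frac\theta2\mathbb E\zeta^2+C\theta^2$. With eq. (13), we conclude that

$$\mathbb E\zeta\ge\tfrac\theta2\,(\sigma^2-\mathbb E\zeta^2)-C(\lambda-\lambda_*)^2-Ct^{-8/15}.$$

This holds for both signs of $\theta$, which proves part 3. ∎

## IV. Conclusion

The annealed computation credits each binary weight with $\log2$ of entropy. With Gaussian patterns, each weight is worth at least $1/\pi$ against any constraint, and no larger constant holds in general. The annealed formula of [1] thus extends to all constraints up to the factor $\pi\log2$. The wide $u$-function shows that symmetry alone cannot reduce this factor.

Our results do not determine $\alpha_c^u(K)$ at a fixed $K>K^*$, and the proof gives no efficient algorithm for finding a solution. Extending Theorem 2 to $\pm1$ patterns would require some regularity of $S$, because the signed sums then lie in a fixed null set. It would also be interesting to find the true rate of decay of $\varepsilon_N$.

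## V. Appendices

### A. Proof of Lemma 8

Let $B$ have law $\gamma_s$. Differentiating the Gaussian density gives $sD=\mathbb E[B\mid x+B\in S]$. By Jensen's inequality,

$$e^{sb^2}\le\mathbb E\big[e^{D\cdot B}\mid x+B\in S\big]\le\frac{e^{sb^2/2}}{u(s,x)} .$$

Hence $b\le\lambda$. This holds at every point, so $\sqrt{2\log(1/u(s,\cdot))}$ is $s^{-1/2}$-Lipschitz.

Apply this with $s-1$ in place of $s$, and write

$$\sqrt{2\log\big(1/u(s-1,x+g)\big)}=\bar a+\frac{V}{\sqrt{s-1}},$$

where $\bar a$ is the mean. Then $V$ is a centered $1$-Lipschitz function of $g$. Gaussian concentration gives $\mathbb Ee^{vV}\le e^{v^2/2}$ for all real $v$, and $\mathbb EV^2\le1$. We have

$$\log h=\frac{\lambda^2s-\bar a^2}2-\frac{\bar aV}{\sqrt{s-1}}-\frac{V^2}{2(s-1)} .$$

The relations $\mathbb Eh=1$ and $\mathbb E\log h\le0$ give, respectively,

$$\lambda^2s-\bar a^2\ge-\frac{\bar a^2}{s-1},\qquad \lambda^2s-\bar a^2\le\frac1{s-1}.$$

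For $\lambda\le2$ and $s\ge3$, these imply $\bar a^2\le8s$ and $|\lambda^2s-\bar a^2|\le C$. Therefore $|\log h|\le C(1+|V|)+V^2/(2(s-1))$. The sub-Gaussian bound on $V$ now gives $\mathbb Ee^{8|\log h|}\le C$ for large $s$. ∎

### B. Proof of eq. (8)

Let $\Lambda=\frac45$. We may assume $\Delta>0$. By Jensen's inequality,

$$2\Phi(\lambda)-2\Phi(b)=\lambda_*\int_b^\lambda e^{-v^2/2}\,dv\ge\lambda_*\Delta\,e^{-(b^2+b\Lambda+\Lambda^2)/6}.$$

In particular $\Gamma\ge c\Delta^{4/3}$. We also have

$$2\Phi(2b)\le1+2\lambda_*b\le e^{2\lambda_*b},\qquad \Delta^2\le\Lambda^2(1-b/\Lambda)^2\le\Lambda^2e^{-2b/\Lambda-b^2/\Lambda^2}.$$

Combining these three bounds,

$$\Big(\frac{2\Gamma}{\Delta^2}\Big)^3\ge\frac{8(\log2)^3\lambda_*^4}{\Lambda^2}\,e^{-2\Lambda^2/3}\,\exp\Big[b\Big(\frac2\Lambda-2\lambda_*-\frac{2\Lambda}3\Big)+b^2\Big(\frac1{\Lambda^2}-\frac23\Big)\Big].$$

The coefficients of $b$ and $b^2$ are positive. The factor in front equals

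$$\frac{50(\log2)^3}{\pi^2}\,e^{-32/75}=1.101\ldots>1.03^3 .$$

Thus $\Gamma\ge1.03\,\Delta^2/2$, and

$$\Gamma=\frac{\Gamma}{1.03}+\frac{0.03}{1.03}\,\Gamma\ge\frac{\Delta^2}2+c\Delta^{4/3}.\qquad∎$$
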